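# SAFE DIRECTION SWITCHING: SHARP CONDITIONS AND RATES FOR ADAPTIVE FIRST/SECOND-ORDER GRADIENT TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive gradient tracking lets each node apply any direction that passes an alignment test with threshold $\theta_-$ and a length test with threshold $\theta_+$. The TTA-GT paper proves linear convergence for such methods when the thresholds are very small. We determine, up to universal constants, which thresholds are safe and what rate they guarantee. Let the local objectives be convex and $\ell$-smooth, let their average be $m$-strongly convex, and let the mixing matrix have spectral gaps $\delta$ at $1$ and $\nu$ at $-1$. Every accepted direction sequence converges if $\ell\theta_-\lesssim\nu$ and $\ell(\theta_+^2-\theta_-^2)/\theta_-\lesssim\min\{\delta,\nu^2\}$. Quadratic counterexamples show that both conditions are necessary for a guarantee uniform over objectives and networks. In this region the worst-case rate is $1-\Theta(\min\{m\theta_-,\delta^2/(\ell\theta_-)\})$. With $\kappa=\ell/m\ge6$ and $\tau=\theta_+/\theta_-$, the best achievable worst-case time constant is
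$$\Theta\!\left(\frac{\kappa}{\nu}+\frac{\sqrt\kappa}{\delta}+\frac{\kappa(\tau^2-1)}{\min\{\delta,\nu^2\}}\right).$$

## 1 INTRODUCTION

Nodes in a decentralized system differ in hardware and data, so it is attractive to let each node choose its own update. TTA-GT (Anonymous, 2027) does this within gradient tracking (GT). Each node picks a first-order (FO) or a damped second-order (SO) direction according to its predicted time to accuracy. The main theorem of that paper covers every direction sequence that passes two acceptance tests, and so does not depend on the predictor.

This generality comes with restrictive parameter conditions. If $\sigma$ is the mixing rate and the local smoothness constants are comparable, the certified time constant is at least of order $\tau^2\kappa^{3/2}/(1-\sigma)^2$. The theorem does not say how much of this cost is real. Sharper analyses of ordinary GT do not settle the question, because they use a common scalar step size. Once nodes choose their own directions, the average model no longer follows the average gradient.

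We give matching upper and lower bounds for the same recursion and the same tests. First, we prove linear convergence in a larger parameter region and under weaker assumptions. We then construct accepted direction sequences that fail to converge once a boundary of this region is exceeded by a constant factor. Finally, we show that the rate is tight throughout the region, which determines the cost of free direction choice in all four parameters $\kappa,\tau,\delta,\nu$.

## 2 Related Work

**Gradient tracking with a common step size.** Linear convergence goes back to Nedić et al. (2017a) and Qu & Li (2018). Koloskova et al. (2021) separate the two spectral gaps and obtain the deterministic time constant $O(\kappa/((1-\sigma)\nu))$. Alghunaim et al. (2026) sharpen the stochastic terms and analyze a two-node network with a negative eigenvalue, which we reuse. Tian et al. (2026) study worst-case rates of DIGing and AugDGM using one transfer function per eigenvalue, as we do. These results do not let nodes choose their directions.

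**Node-dependent directions.** Nedić et al. (2017b) treat fixed uncoordinated step sizes by a small-gain argument. Zhang et al. (2022) allow time-varying positive definite preconditioners of condition number $\kappa_H$ in a closely related variance-reduced recursion. Their time constant is $\widetilde O(\kappa^2\kappa_H^2/(1-\sigma)^2)$. The closest result to ours is Theorem 1 of Anonymous (2027). All three give sufficient conditions without matching lower bounds.

**Multiplier methods.** Our proof uses the multipliers of Zames & Falb (1968) in exponentially weighted form (Lessard et al., 2016; Freeman, 2018; Zhang et al., 2019), together with the homotopy argument of Megretski & Rantzer (1997). Lessard et al. (2016) and Gannot (2020) apply such tools to centralized methods with relative gradient errors. Our task is to find multipliers that work for all network modes at once and lose only constant factors.

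## 3 Problem Setup

### 3.1 Decentralized Gradient Tracking Model

The $n$ nodes minimize $F=\frac1n\sum_if_i$, whose minimizer is $x^\star$. Vectors without a node index are stacked, $\mathbf x^\star=\mathbf 1\otimes x^\star$, and $g(x)$ stacks the gradients $\nabla f_i(x_i)$. We write $W$ both for the mixing matrix and for its action on stacked vectors. The projection onto consensus is $J$, and $|\cdot|$ is the Euclidean norm. The recursion is
$$x^{t+1}=Wx^t-d^t,\qquad s^{t+1}=Ws^t+g(x^{t+1})-g(x^t),\qquad s^0=g(x^0).\tag{1}$$

### 3.2 Accepted Direction Set

Let $\tilde s^t=Ws^t$ and $0<\theta_-\le\theta_+$. A direction is accepted if
$$\langle d_i^t,\tilde s_i^t\rangle\ge\theta_-|\tilde s_i^t|^2,\qquad |d_i^t|\le\theta_+|\tilde s_i^t|.\tag{2}$$
Define
$$\tau=\frac{\theta_+}{\theta_-},\qquad \eta=\frac{\theta_+^2}{\theta_-},\qquad \xi=\eta-\theta_-=(\tau^2-1)\theta_-,\qquad \epsilon=\sqrt{\xi/\eta}<1.$$
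We call $\xi$ the *spread* of the accepted set. It vanishes exactly when (2) forces the ordinary GT step. Expanding the square and summing (2) over the nodes gives
$$|d^t-\eta\tilde s^t|\le\epsilon\eta\,|\tilde s^t|.\tag{3}$$

## 4 Method: Direction Choice as Feedback

By (3), adaptive GT is ordinary GT with step size $\eta$, disturbed by an input of relative size $\epsilon$. If ordinary GT amplifies such inputs by at most $\Gamma$, convergence follows from $\epsilon\Gamma<1$.

Two estimates of $\Gamma$ are needed. For a wide accepted set, $\epsilon$ is close to one and no constant factor can be lost. We show that $\Gamma$ is close to one when $\ell\eta\lesssim\chi$, where $\chi=\min\{\delta,\nu^2\}$. For longer steps, up to $\ell\eta\asymp\nu$, we show that $\Gamma^2\lesssim\ell\eta/\chi$. Since $\eta\epsilon^2=\xi$, the requirement becomes $\ell\xi\lesssim\chi$.

## 5 Convergence Analysis

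**Assumption 1 (Convexity and smoothness).** *Each $f_i$ is convex and $\ell$-smooth, and $F$ is $m$-strongly convex. We set $\kappa=\ell/m$.*

The TTA-GT paper assumes that each $f_i$ is $m_i$-strongly convex. This implies Assumption 1 with that paper's constant $m=\frac1n\sum_im_i$.

**Assumption 2 (Communication matrix).** *$W$ is symmetric and doubly stochastic. Its eigenvalues satisfy $\lambda_1=1$ and $\lambda_j\in[-1+\nu,1-\delta]$ for $j\ge2$, where $\delta,\nu\in(0,1]$.*

**Assumption 3 (Accepted directions).** *Condition (2) holds for all $i$ and $t$.*

Let
$$\chi=\min\{\delta,\nu^2\},\qquad \gamma_\star=\min\Big\{m\theta_-,\ \frac{\delta^2}{\ell\theta_-}\Big\}.$$

**Theorem 1 (Linear convergence).** *There are universal constants $c,C>0$ such that, under Assumptions 1–3,*
$$|x^t-\mathbf x^\star|^2+\eta^2|s^t|^2\le C\gamma^{-5}(1-\gamma)^t\big(|x^0-\mathbf x^\star|^2+\eta^2|g(\mathbf x^\star)|^2\big)\tag{4}$$
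*for all $t\ge0$ in each of the following cases.*

*(a) If $\ell\eta\le\chi/25$, then (4) holds with $\gamma=m\theta_-/2$.*

*(b) If $\ell\theta_-\le c\nu$ and $\ell\xi\le c\chi$, then (4) holds with some $\gamma\in[c\gamma_\star,1)$.*

*Both statements remain true if Assumption 3 is replaced by (3).*

Part (a) already covers every parameter choice allowed by the TTA-GT theorem (Appendix A), and it improves the rate from $1-m\theta_-/8$ to $1-m\theta_-/2$. Part (b) shows that, for stability, the gap $\delta$ restricts only the spread. The prefactor in (4) enters iteration counts only through a logarithm.

To state the converse, fix $m,\ell,\delta,\nu,\theta_\pm$. Let $\varrho$ be the supremum of $\limsup_t|x^t-\mathbf x^\star|^{1/t}$ over all network sizes, dimensions and runs satisfying Assumptions 1–3.

**Theorem 2 (Matching lower bounds).** *There is a universal constant $C'$ such that the following hold.*

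*(a) $\varrho\ge1-64\gamma_\star$.*

*(b) Some run with quadratic objectives satisfies Assumptions 1–3 and does not converge to $\mathbf x^\star$ in each of these cases:*

- *(i) $\ell\theta_-\ge4\nu$;*
- *(ii) $\ell\xi\ge200\nu^2$;*
- *(iii) $\tau\ge2$, $\kappa\ge6$ and $\ell\xi\ge24\delta$;*
- *(iv) $1<\tau<2$, $\kappa\ge C'/(\tau^2-1)$ and $\ell\xi\ge C'\delta$.*

**Corollary 1 (Optimal time constant).** *Fix $\kappa\ge6$, $\tau\ge1$, $\delta$ and $\nu$. Up to universal constant factors,*
$$\inf_{\theta_-:\ \varrho<1}\ \frac1{1-\varrho}\ \asymp\ \frac\kappa\nu+\frac{\sqrt\kappa}\delta+\frac{\kappa(\tau^2-1)}\chi.\tag{5}$$
*This order is attained at $\ell\theta_-=\min\{c\nu,\ \delta\sqrt\kappa,\ c\chi/(\tau^2-1)\}$.*

The first two terms are present for ordinary GT. The third is the cost of letting nodes choose their directions.

## 6 Comparisons

### 6.1 Arbitrary Accepted Directions

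Table 1 compares the two guarantees. Here $\sigma=\|W-J\|_2$ and $L_F$ is the average local smoothness constant. On a ring with lazy uniform weights, $\nu\asymp1$ and $\delta\asymp n^{-2}$. For $\tau\ge2$ and $L_F\asymp\ell$, the certified time constant falls from $\tau^2\kappa^{3/2}n^4$ to $\tau^2\kappa n^2$.

Table 1: Guarantees under the acceptance tests (2), up to constants.

| | Anonymous (2027) | This paper |
|---|---|---|
| Strong convexity | each $f_i$ | $F$ only |
| Thresholds | at best $\ell\eta\lesssim(1-\sigma)^2\sqrt{m/L_F}$ | $\ell\theta_-\lesssim\nu$, $\ell\xi\lesssim\chi$ |
| Time constant | at best $\tau^2\kappa\sqrt{L_F/m}/(1-\sigma)^2$ | Equation (5) |
| Lower bound | none | matching |

### 6.2 Positive Definite Preconditioners

The FO and SO candidates of TTA-GT have the form $d_i^t=H_i^t\tilde s_i^t$ with $H_i^t$ symmetric. Suppose $aI\preceq H_i^t\preceq bI$ with $a>0$, and let $\kappa_H=b/a$. Then (3) holds with $\theta_-=2ab/(a+b)$ and $\theta_+=\sqrt{ab}$, for which $\tau^2-1\le\kappa_H/4$. After a common rescaling of the $H_i^t$, Theorem 1 gives the time constant $O(\kappa\kappa_H/\chi)$. This is linear in both condition numbers, whereas the bound of Zhang et al. (2022) for their recursion is quadratic in both.

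## 7 Conclusions

We characterized the safe thresholds and the worst-case rate of gradient tracking with accepted directions. The characterization holds up to constants and over the whole class in Assumptions 1–3. The counterexamples for the spread use rotated directions that pass the tests (2). A particular graph or selector, such as the damped Newton rule, may do better, but proving this requires more information than these assumptions provide.

## A Explicit Comparison of Convergence Constants

Let $\Delta=(1-\sigma^2)/2$ and $\kappa_\sigma=(1+\sigma^2)/(1-\sigma^2)$. Conditions (20) and (22) of Anonymous (2027) require weights $\lambda_B,\lambda_D$ with
$$n\lambda_D\ge\frac{2\sigma^2\eta}\Delta,\qquad n\lambda_B\ge\frac{4\ell^2}\Delta\big(2\eta+3n\lambda_D\kappa_\sigma(1+\sigma)^2\big),\qquad 96\kappa_\sigma L_F\eta\, n\lambda_B\le m.$$
We have $\kappa_\sigma/\Delta\ge(1-\sigma)^{-2}$ and $(1+\sigma)^2\kappa_\sigma/\Delta\ge2(1-\sigma)^{-2}$. Therefore
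$$\frac m{L_F}\ge768(\ell\eta)^2\,\frac{(1-\sigma)^2+6\sigma^2}{(1-\sigma)^4}\ge\frac{625(\ell\eta)^2}{(1-\sigma)^4},$$
because $(1-\sigma)^2+6\sigma^2\ge6/7$. Hence $\ell\eta\le(1-\sigma)^2\sqrt{m/L_F}/25$. Since $m\le L_F$, Theorem 1(a) applies with $\delta=\nu=1-\sigma$.

## B Proof of Theorem 1

We rewrite (1) as a forced system, prove two gain bounds for it, and then close the feedback loop.

### B.1 Forced System and Modal Equations

Put $k=\eta\ell$, $\mu=\eta m$ and
$$\Phi(x)=\eta\sum_i\big[f_i(x^\star+x_i)-f_i(x^\star)-\langle\nabla f_i(x^\star),x_i\rangle\big].$$
Then $\Phi$ belongs to the class $\mathcal F$ of convex $k$-smooth functions that have minimum $\Phi(0)=0$ and are $\mu$-strongly convex on the consensus subspace. For $\Phi\in\mathcal F$ we have $|\nabla\Phi|^2\le2k\Phi$. Together with smoothness, this shows that $\sqrt{2\Phi}$ is $\sqrt k$-Lipschitz.

For $\Phi\in\mathcal F$ and an input $w$ that vanishes before time $-1$, consider
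$$x^{t+1}=Wx^t-d^t,\quad d^t=Wu^t+w^t,\quad u^{t+1}=Wu^t+g^{t+1}-g^t,\quad g^t=\nabla\Phi(x^t),\tag{6}$$
with $x^t=u^t=0$ for $t<0$. Throughout this appendix we assume
$$k\le\nu/25,\qquad 0<\gamma\le\min\{\mu/2,\ \delta/50,\ \delta^2/(50k)\}.\tag{7}$$
Since $\mu\le k$, this gives $\gamma\le\nu/50$.

Let $\rho=\sqrt{1-\gamma}$. Let $\mathcal H$ be the Hilbert space of sequences with $\|x\|^2=\sum_{t\in\mathbb Z}\rho^{-2t}|x^t|^2<\infty$. Write $x_\perp=(I-J)x$ and $\Sigma(x)=\sum_t\rho^{-2t}\Phi(x^t)$. In Sections B.1–B.4 we consider solutions with $x\in\mathcal H$. Then $g,u,d,w\in\mathcal H$ as well, because $Ju=Jg$ and $|\lambda_j|<\rho$ for $j\ge2$.

Set $\hat x(z)=\sum_tx^tz^{-t}$ on the circle $|z|=\rho$, and let $\int$ denote the average over this circle. Parseval's identity reads $\langle g,x\rangle=\int\operatorname{Re}\hat g^*\hat x$. A subscript $j$ denotes the component along the $j$-th eigenvector of $W$. Define
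$$p=z-1,\qquad r=|p|,\qquad q_j=z-\lambda_j,\qquad P_j=\lambda_jp/q_j^2.$$
Then $\operatorname{Re}p=-(r^2+\gamma)/2$, and (6) becomes
$$q_j\hat x_j=-\hat d_j,\qquad q_j\hat u_j=p\hat g_j,\qquad \hat x_j=-P_j\hat g_j-\hat w_j/q_j.\tag{8}$$

Let $I_+=\{j\ge2:\lambda_j\ge0\}$ and $I_-=\{j:\lambda_j<0\}$. From $\gamma/2\le1-\rho\le\gamma$ and the triangle inequality,
$$\begin{aligned}
&|q_j|\ge0.98(1-|\lambda_j|)\quad(j\ge2), &&r^2\le4.2|q_j|^2\quad(j\notin I_-),\\
&|1+z|^2\le4.2|q_j|^2\quad(j\in I_-), &&r^2\le4.2|q_j|^2/\nu^2,\quad |q_j|\ge\gamma/2\quad(\text{all }j).
\end{aligned}\tag{9}$$

### B.2 Multiplier Inequalities

Call $M(z)=\sum_{l\in\mathbb Z}M_lz^l$ a *multiplier* if its coefficients are real, $M_l\le0$ for $l\ne0$, and the series converges absolutely to a nonnegative value at both $z=1$ and $z=\rho^2$. It then converges absolutely on $|z|=\rho$. The next lemma is the known weighted Zames–Falb inequality, which we prove for completeness.

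**Lemma 1.** *Every multiplier satisfies $\int\operatorname{Re}[M\,\hat g^*(\hat x-\hat g/k)]\ge0$.*

*Proof.* Put $y^t=x^t-g^t/k$ and $\psi_t=\Phi(x^t)-|g^t|^2/(2k)\ge0$. Smooth convex functions satisfy (Nesterov, 2004, Theorem 2.1.5)
$$\Phi(x')\ge\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+|\nabla\Phi(x')-\nabla\Phi(x)|^2/(2k).$$
This gives $\langle g^t,y^t-y^{t+l}\rangle\ge\psi_t-\psi_{t+l}$ and $\langle g^t,y^t\rangle\ge\psi_t$. Multiply by $\rho^{-2t}$ and sum over $t$. With $\Psi=\sum_t\rho^{-2t}\psi_t$, we obtain
$$\int\operatorname{Re}[(1-z^l)\hat g^*\hat y]\ge(1-\rho^{2l})\Psi,\qquad\int\operatorname{Re}\hat g^*\hat y\ge\Psi.$$
Since $M=M(1)+\sum_{l\ne0}|M_l|(1-z^l)$, the integral in the lemma is at least $M(\rho^2)\Psi\ge0$. ∎

Substituting (8) into Lemma 1 gives
$$\int\sum_j\operatorname{Re}\big[M(P_j+1/k)\big]|\hat g_j|^2\le\int|M|\sum_j\frac{|\hat g_j||\hat w_j|}{|q_j|}.\tag{10}$$

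**Lemma 2.** *For $0<\alpha<1$, each of the following agrees on $|z|=\rho$ with a multiplier:*
$$1,\qquad 1-\bar z,\qquad r,\qquad |1-z^2|,\qquad \frac{r^2}{\nu^2+r^2},\qquad \frac{|1-z^2|^2}{1-\alpha z^2}.$$

*Proof.* On the circle $\bar z=\rho^2/z$, which settles the first two.

For $b\in\{1,2\}$ let $h=(z^b+\rho^{2b}z^{-b})/(1+\rho^{2b})$. It has nonnegative coefficients and $h(1)=h(\rho^2)=1$. Hence every summable nonnegative combination of the functions $1-h^l$ is a multiplier. On the circle, $h\in[-1,1]$ and $|1-z^b|^2=(1+\rho^{2b})(1-h)$. The next three cases therefore follow from
$$\sqrt{1-h}=\sum_{l\ge1}\Big|\tbinom{1/2}{l}\Big|(1-h^l),\qquad \frac{1-h}{a+1-h}=\sum_{l\ge1}\frac{a\,(1-h^l)}{(1+a)^{l+1}}\quad(a>0).$$

The last function equals $(1-\rho^4z^{-2})\big(1-(1-\alpha)\sum_{l\ge1}\alpha^{l-1}z^{2l}\big)$, which vanishes at $1$ and at $\rho^2$. Its nonconstant coefficients are $-\rho^4$ and $-(1-\alpha)\alpha^{l-1}(1-\alpha\rho^4)$. ∎

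### B.3 Gain Estimation for Short Steps

**Proposition 1.** *If $k\le\chi/25$, then $\big(1-\frac{3\gamma}{2\mu}\big)\|Wu\|^2\le\|w\|^2$.*

*Proof.* Smoothness gives $\Phi(x^{t+1})\le\Phi(x^t)+\langle g^t,x^{t+1}-x^t\rangle+\frac k2|x^{t+1}-x^t|^2$. Summing with weights $\rho^{-2t}$,
$$-\int\operatorname{Re}(p\,\hat g^*\hat x)\le\gamma\Sigma(x)+\frac k2\int r^2|\hat x|^2.$$
By (8), the left side and $\langle d,Wu\rangle$ have the same $j=1$ term. For $j\ge2$, both integrands have modulus at most $r|\hat g_j||\hat x_j|$. Hence
$$2\langle d,Wu\rangle\le2\gamma\Sigma(x)+k\int r^2|\hat x|^2+4\int r|\hat g||\hat x_\perp|.\tag{11}$$

*First term.* Strong convexity on the consensus subspace gives $\sqrt{2\mu\Phi(Jx^t)}\le|J\nabla\Phi(Jx^t)|\le|Jg^t|+k|x_\perp^t|$. We also have $|Jg^t|\le|Wu^t|$. The Lipschitz bound on $\sqrt{2\Phi}$ then gives $\sqrt{2\mu\Phi(x^t)}\le|Wu^t|+2k|x^t_\perp|$. By (9), $\|x_\perp\|^2\le1.05\|d\|^2/\chi^2$. Thus
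$$2\gamma\Sigma(x)\le\frac\gamma\mu\Big(\frac32\|Wu\|^2+12k^2\|x_\perp\|^2\Big)\le\frac{3\gamma}{2\mu}\|Wu\|^2+0.02\|d\|^2.$$

*Second term.* By (9) it is at most $4.2k\nu^{-2}\|d\|^2\le0.17\|d\|^2$.

*Third term.* Let $\varphi=r^2/(\nu^2+r^2)$. Lemma 1 and Cauchy–Schwarz give $\int\varphi|\hat g|^2\le k^2\int\varphi|\hat x|^2$. By (9),
$$\int\varphi|\hat x|^2\le\frac{4.2}{\nu^2}\|d\|^2,\qquad\int(\nu^2+r^2)|\hat x_\perp|^2\le\frac{5.25\,\nu^2}{\chi^2}\|d\|^2.$$
By Cauchy–Schwarz again, the third term is at most $4\sqrt{22.05}\,(k/\chi)\|d\|^2\le0.76\|d\|^2$.

Therefore $2\langle d,Wu\rangle\le\frac{3\gamma}{2\mu}\|Wu\|^2+\|d\|^2$. Expanding $\|w\|^2=\|d-Wu\|^2$ finishes the proof. ∎

### B.4 Gain Estimation for Long Steps

Let $\beta=\min\{\mu,\delta^2/k\}$ and $\Lambda=\sqrt{1+k/\chi}$.

**Proposition 2.** *There are universal constants $c_0,c_1,C_1>0$ such that $k\le c_0\nu$ and $\gamma=c_1\beta$ imply $\|u\|\le C_1\Lambda\|w\|$.*

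We take $c_0\le1/40$ and $c_1\le1/50$. Since $\beta\le\sqrt{\mu\delta^2/k}\le\delta$, condition (7) holds. Below, $C$ and the constants in $\lesssim$ are universal and independent of $c_0,c_1$. Write $\iota=\operatorname{Im}z$.

**Lemma 3.** *For $j\in I_+$,*
$$\operatorname{Re}P_j\ge\frac{\delta r^2}{|q_j|^4}-\frac1{4k}.\tag{12}$$
*For $j\in I_-$,*
$$\operatorname{Re}P_j\ge\frac1{2|q_j|^2}-\frac{4\iota^2}{|q_j|^4}-C,\qquad-\iota\operatorname{Im}(\bar zP_j)\ge\frac{\nu\iota^2}{2|q_j|^4}-C.\tag{13}$$

*Proof.* Drop the index $j$. For $\lambda\ge0$ put $a=1-\lambda$, so that $q=p+a$. Direct expansion gives
$$|q|^2=\lambda r^2+a(a-\gamma)\ge\tfrac\lambda2(r^2+a^2),\qquad|q|^4\operatorname{Re}P=2\lambda ar^2-\tfrac\lambda2(r^2+a^2)(r^2+\gamma).$$
Also $2\lambda a\ge a-a^2\ge\delta-1.05|q|^2$. By (7) and (9),
$$\operatorname{Re}P-\frac{\delta r^2}{|q|^4}\ge-\frac{2.05r^2+\gamma}{|q|^2}\ge-9-\frac1{40k}\ge-\frac1{4k}.$$

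For $-\frac12\le\lambda<0$ we have $|q|\ge0.49$, so all terms in (13) are bounded. For $\lambda<-\frac12$ write $P=A/q^2-|\lambda|/q$, where $A=|\lambda|(1+|\lambda|)\in[\frac34,2]$. By (9),
$$\operatorname{Re}q=\tfrac12(|1+z|^2+\gamma)-(1+\lambda)\le2.1|q|^2-0.99\nu.$$
The first bound follows from $\operatorname{Re}P=A(|q|^2-2\iota^2)/|q|^4-|\lambda|\operatorname{Re}q/|q|^2$. Moreover,
$$\iota\operatorname{Im}P=-\frac{2A\iota^2\operatorname{Re}q}{|q|^4}+\frac{|\lambda|\iota^2}{|q|^2}\ge\frac{\nu\iota^2}{|q|^4}-8.4.$$
The second bound follows because $\bar z=\lambda+\bar q$ and $|\iota\bar qP|\le2$. ∎

*Proof of Proposition 2.* Define
$$D=\langle g,x\rangle,\qquad X=\|Jx\|,\qquad U=\|u\|,\qquad Z(z)=\sum_{j\in I_-}\frac{\iota^4|\hat g_j|^2}{|q_j|^6}.$$
Convexity and smoothness give $\Sigma(x)\le D$ and $\|g\|^2\le kD$.

**Step 1: negative modes.** Let $\alpha=1-\nu/10$, $N=1-\alpha\bar z^2$ and $\Omega=|1-z^2|^2/|N|^2$. Then $\Omega N$ is the last multiplier of Lemma 2, and $\operatorname{Re}N\ge\nu/10$.

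For $j\notin I_-$, write $N=\nu/10+\alpha(1-\bar z^2)$ and note that $|1-z^2||P_j|\le8.4$. This gives $\operatorname{Re}(NP_j)\ge-\nu/(40k)-C$ on $I_+$, and $\operatorname{Re}(NP_1)\ge-\nu\gamma/r^2-C$.

For $j\in I_-$, write $N=(1-\alpha\rho^2)+2\mathrm i\alpha\iota\bar z$, where $0<1-\alpha\rho^2\le\nu/8$. Then (13) gives $\operatorname{Re}(NP_j)\ge0.4\nu\iota^2/|q_j|^4-C$.

For small $c_0$, every mode therefore satisfies
$$\operatorname{Re}[N(P_j+1/k)]\ge\frac\nu{20k}+\mathbb 1_{j\in I_-}\frac{0.4\nu\iota^2}{|q_j|^4}-\mathbb 1_{j=1}\frac{\nu\gamma}{r^2}.$$
We have $\Omega\lesssim r^2/\nu^2$, and $\sqrt\Omega\,|N|=|1-z^2|\lesssim|q_j|$ for all $j$. For $j\in I_-$ we also have $\Omega\gtrsim\iota^2/|q_j|^2$, because $|1-z^2|\ge|\iota|$ and $|N|\le\nu+|1-z^2|\lesssim|q_j|$.

With $Y=\int\Omega|\hat g|^2$, inequality (10) now yields $\frac\nu kY+\nu\int Z\lesssim\sqrt Y\|w\|+\frac\gamma\nu kD$. Young's inequality gives the first bound below, and Cauchy–Schwarz gives the second:
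$$\frac Yk+\int Z\lesssim\frac k{\nu^2}\big(\|w\|^2+\gamma D\big),\qquad\int|1-z^2|Z\lesssim\Big(Y\!\int Z\Big)^{1/2}\le\sqrt k\Big(\frac Yk+\int Z\Big).\tag{14}$$

**Step 2: a weighted energy inequality.** By (8), $\operatorname{Re}\hat g_j^*\hat x_j\le-\operatorname{Re}P_j|\hat g_j|^2+|\hat g_j||\hat w_j|/|q_j|$. On $I_+$ we apply (12). On $I_-$ we apply (13), with $C\le1/(2k)$ for small $c_0$, together with
$$\frac{4\iota^2}{|q_j|^4}\le\frac1{4|q_j|^2}+\frac{16\iota^4}{|q_j|^6},\qquad\frac{|\hat g_j||\hat w_j|}{|q_j|}\le\frac{|\hat g_j|^2}{8|q_j|^2}+2|\hat w_j|^2.$$
For $j=1$, the identity $\hat g_1=-p\hat x_1-\hat w_1$ gives
$$\operatorname{Re}\hat g_1^*\hat x_1\le|\hat g_1|^2+|\hat w_1|^2+\tfrac\gamma2|\hat x_1|^2+|\hat w_1||\hat x_1|.$$
Sum over $j$, multiply by $\varphi\in\{1,r,|1-z^2|\}$ and integrate. The plain $|\hat g_j|^2$ terms total at most $\int\varphi|\hat g|^2/(2k)$, which is at most $\frac12\int\varphi\operatorname{Re}\hat g^*\hat x$ by Lemma 1. Hence
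$$\begin{aligned}
&\int\varphi\Big[\frac12\operatorname{Re}\hat g^*\hat x+\sum_{I_+}\frac{\delta|\hat u_j|^2}{|q_j|^2}+\sum_{I_-}\frac{|\hat g_j|^2}{8|q_j|^2}\Big]\\
&\qquad\le\int\varphi\Big[\sum_{I_+}\frac{|\hat g_j||\hat w_j|}{|q_j|}+2|\hat w|^2+\frac\gamma2|\hat x_1|^2+|\hat w_1||\hat x_1|+16Z\Big].
\end{aligned}\tag{15}$$

**Step 3: the consensus mode.** Take $\varphi=1$ in (15). Use (14) and the bounds $\|g\|/\delta\le\sqrt{D/\beta}$ and $k/\nu^2\le1/\beta$. The terms containing $D$ on the right are $O(\sqrt{D/\beta}\,\|w\|+c_1D)$ and can be absorbed for small $c_1$. This leaves
$$D\lesssim E:=\|w\|^2/\beta+X\|w\|+\gamma X^2.\tag{16}$$

Introduce the running average $e^t=(e^{t-1}+\beta x^t)/(1+\beta)$, started from zero, and set $b=Je$. Then $\hat e=T\hat x$ with $1/T=1+p/(\beta z)$. Since $\rho^{-2}\le1+\beta/2$, we have $|T|\le2$ and $r|T|\le\beta|1-T|\le3\beta$. Jensen's inequality gives $(1+\beta-\rho^{-2})\Sigma(e)\le\beta\Sigma(x)$, so $\Sigma(e)\le2D$.

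For $j\ge2$ we have $|q_j|^2\gtrsim\min\{\delta^2,\nu^2\}\ge k\beta$. So (8) gives $|\hat e_j|\lesssim|\hat g_j|/k+|\hat w_j|/\sqrt{k\beta}$, and $k\|e_\perp\|^2\lesssim E$. The Lipschitz bound on $\sqrt{2\Phi}$ gives $\Sigma(b)\le2\Sigma(e)+k\|e_\perp\|^2\lesssim E$. Strong convexity and convexity then give, respectively,
$$\beta\|b\|^2\le2\Sigma(b)\lesssim E,\qquad\langle g,b\rangle\le D+\Sigma(b)\lesssim E.$$

Next, $\hat g_1=(-p-p^2/(\beta z))\hat b_1-\hat w_1$, where $\operatorname{Re}(-p)\ge0$ and
$$\operatorname{Re}(-p^2/z)=\frac{(1+\rho^2)r^2-\gamma^2}{2\rho^2}\ge r^2-\gamma^2.$$
Using $\|b\|\le2X$, we obtain
$$\frac1\beta\int r^2|\hat b|^2\le\langle g,b\rangle+\frac{\gamma^2}\beta\|b\|^2+\|w\|\|b\|\lesssim E.$$
Since $\hat x_1=\hat b_1/T$, it follows that $\beta X^2\lesssim\beta\|b\|^2+\beta^{-1}\int r^2|\hat b|^2\lesssim E$. For small $c_1$ the term $\gamma X^2$ in $E$ is absorbed. We conclude that $\beta X\lesssim\|w\|$ and, by (16), that $\beta D\lesssim\|w\|^2$. Inserting this into (14) and using $k\le\nu$,
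$$\gamma X\lesssim\|w\|,\qquad\int Z\lesssim\Lambda^2\|w\|^2,\qquad\int|1-z^2|Z\lesssim\Lambda\|w\|^2.\tag{17}$$

**Step 4: the disagreement of the tracker.** We have $r|\hat g_j|/|q_j|=|\hat u_j|$ and $r|\hat x_1|\le|\hat u_1|+|\hat w_1|$. For $\varphi\le2r$, the right side of (15) is therefore $\lesssim U\|w\|+\|w\|^2+\int\varphi Z$. On the left side, Lemma 1 lets us replace $\operatorname{Re}\hat g^*\hat x$ by $|\hat g|^2/k$.

Taking $\varphi=r$ and using (9) and (17) gives
$$\int r\sum_{I_+}|\hat u_j|^2+\int\sum_{I_-}|\hat u_j|^2\lesssim U\|w\|+\Lambda^2\|w\|^2.$$
For $\varphi=|1-z^2|=|1+z|\,r$, we use the arithmetic–geometric mean inequality
$$\frac{r|\hat g_j|^2}{2k}+\frac{\delta r|\hat u_j|^2}{|q_j|^2}\ge\sqrt{2\delta/k}\,|\hat u_j|^2\ge\frac{|\hat u_j|^2}{\Lambda}.$$
With (17), this gives $\int|1+z|\sum_{I_+}|\hat u_j|^2\lesssim\Lambda U\|w\|+\Lambda^2\|w\|^2$. Since $r+|1+z|\ge2$, the two bounds combine to
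$$\|u_\perp\|^2\lesssim\Lambda U\|w\|+\Lambda^2\|w\|^2.\tag{18}$$

**Step 5: the average of the tracker.** Apply (10) with $M=1-\bar z=-\bar p$, whose real part is at least $r^2/2$. The right side is at most $U\|w\|$. Each term with $j\ge2$ on the left is at least $-|\hat u_j|^2$. For $j=1$,
$$\operatorname{Re}[-\bar p(1/p+1/k)]\ge1-\frac{(r^2+\gamma)^2}{2r^2}+\frac{r^2}{2k}\ge1-\frac{\gamma^2}{r^2}.$$
Also $\gamma|\hat g_1|/r\le\gamma|\hat x_1|+2|\hat w_1|$. Hence
$$\|Ju\|^2\le\|u_\perp\|^2+U\|w\|+(\gamma X+2\|w\|)^2.$$
By (17) and (18), $U^2\lesssim\Lambda U\|w\|+\Lambda^2\|w\|^2$, and so $U\lesssim\Lambda\|w\|$. ∎

### B.5 Finite-Horizon Bounds

The two propositions assume $x\in\mathcal H$. We remove this assumption by homotopy. Let $\|\cdot\|_T$ denote the norm restricted to times $t\le T$.

**Lemma 4.** *Suppose $\|Wu\|\le\Gamma\|w\|$ for every $\Phi\in\mathcal F$ and every solution of (6) with $x\in\mathcal H$. Let $B=2(1+\Gamma)/\gamma$. Then every solution of (6) satisfies $\|Wu\|_T\le\Gamma\|w\|_T$ and $\|x\|_T\le B\|w\|_T$ for all $T$.*

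*Proof.* If $x\in\mathcal H$, then (8) and (9) give $\|x\|\le2\|d\|/\gamma\le B\|w\|$. Call $\Phi$ *stable* if $w\in\mathcal H$ implies $x\in\mathcal H$. For stable $\Phi$ the lemma follows from causality, by setting $w$ to zero after time $T$.

We first show that $\Phi_0=\frac\mu2|\cdot|^2$ is stable. The system is then linear, and its consensus pole is $1-\mu\in(0,\rho)$. The other poles are the roots of $Q(z)=(z-\lambda)^2+\mu\lambda(z-1)$ for $\lambda=\lambda_j$.

- For $\lambda\ge0$ we have $Q(\lambda)\le0$, $Q(-\rho)>0$ and $Q(\rho)\ge(0.98\delta)^2-k\gamma>0$. Both roots lie in $(-\rho,\rho)$.
- For $\lambda<0$ the discriminant $\mu\lambda(\mu\lambda+4-4\lambda)$ is negative. Both roots have squared modulus $\lambda^2+\mu|\lambda|\le1-\nu+\mu<\rho^2$.

Now let $\Phi_a=(1-a)\Phi_0+a\Phi\in\mathcal F$ for $a\in[0,1]$. The causal linear map $\mathcal K:g\mapsto u$ has norm at most $2.05/\nu$ by (9). A trajectory $x$ for $\Phi_{a'}$ with input $w$ is also the trajectory for $\Phi_a$ with input
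$$w+W\mathcal K\big(\nabla\Phi_{a'}(x)-\nabla\Phi_a(x)\big).$$
The added term has truncated norm at most $|a'-a|\,\|x\|_T$, since $2k\cdot2.05/\nu\le1$. If $\Phi_a$ is stable and $|a'-a|\le1/(2B)$, then $\|x\|_T\le2B\|w\|_T$ for all $T$, so $\Phi_{a'}$ is stable. Finitely many such steps reach $a=1$. ∎

### B.6 Contraction Verification

Take a run of (1) satisfying (3). Let $v=\eta g(\mathbf x^\star)$, so that $Jv=0$, and shift $x^t$ by $\mathbf x^\star$. Define
$$u^t=\eta s^t-W^tv,\qquad w^t=d^t-Wu^t\quad(t\ge0),\qquad w^{-1}=-x^0.$$
These sequences solve (6). By (7), $|W^tv|\le\rho^{2t}|v|$, so (3) gives $|w^t|\le\epsilon|Wu^t|+2\rho^{2t}|v|$ for $t\ge0$. Therefore
$$\|w\|_T\le\epsilon\|Wu\|_T+R,\qquad R=|x^0|+2|v|/\sqrt\gamma.$$
If Lemma 4 applies with $\epsilon\Gamma<1$, then
$$\|x\|\le\frac{2(1+\Gamma)R}{\gamma(1-\epsilon\Gamma)},\qquad\|u\|\le\frac{2.05k}\nu\|x\|\le\|x\|.$$
Since $|x^t|\le\rho^t\|x\|$ and $|u^t|\le\rho^t\|u\|$, this proves (4) whenever $(1+\Gamma)/(1-\epsilon\Gamma)\lesssim1/\gamma$.

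**Verification of part (a).** Let $\theta=1-\epsilon^2=\theta_-/\eta$ and $\gamma=m\theta_-/2=\mu\theta/2$. Since $k\le\chi/25$, condition (7) holds. Proposition 1 gives $\Gamma^2=(1-3\theta/4)^{-1}\le4$. Then $\epsilon^2\Gamma^2\le1-\theta/4$, so $1-\epsilon\Gamma\ge\theta/8\ge\gamma/8$.

**Verification of part (b).** By part (a) we may assume $k>\chi/25$. The hypotheses give $k\le2c\nu$ and $k\epsilon^2=\ell\xi\le c\chi$. In particular $\epsilon^2\le25c$. For small $c$, Proposition 2 applies with $\gamma=c_1\beta$ and $\Gamma=C_1\Lambda\lesssim1/\gamma$, and
$$\epsilon^2\Gamma^2=C_1^2(\epsilon^2+k\epsilon^2/\chi)\le26cC_1^2\le\tfrac14.$$
Finally, $\epsilon^2\le\frac12$ gives $\theta_-\le\eta\le2\theta_-$, so $\gamma\ge c_1\gamma_\star/2$. This proves Theorem 1. ∎

## C Proof of Theorem 2 and Corollary 1

### C.1 Reductions

Identify $\mathbb R^2$ with $\mathbb C$, and put $\vartheta=\theta_-(1+\mathrm i\sqrt{\tau^2-1})$. Multiplying $\tilde s_i^t$ by $\theta_-$, $\vartheta$ or $\bar\vartheta$ gives an accepted direction.

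It suffices to construct solutions of the recursion with $Js^0=Jg(x^0)$. Indeed, adding $\langle s_i^0-\nabla f_i(x_i^0),\cdot\rangle$ to each $f_i$ enforces $s^0=g(x^0)$ and changes neither $F$ nor the recursion. For the quadratics below, any solution proportional to $z^t$ with $z\ne1$ has this property, as averaging the tracker equation shows.

Several examples use two nodes, the symmetric mixing matrix with eigenvalues $1$ and $\lambda$, and $f_i=\frac\ell2|\cdot|^2$. The sequence $x^t=z^t(1,-1)$ solves the recursion with
$$d^t=-(z-\lambda)x^t,\qquad\tilde s^t=\frac{\ell\lambda(z-1)}{z-\lambda}\,x^t.\tag{19}$$
Here $d^t=\theta_-\tilde s^t$ exactly when $Q_\lambda(z):=(z-\lambda)^2+\ell\theta_-\lambda(z-1)=0$. Parts (a) and (i) use only this polynomial. Similar calculations appear in Tian et al. (2026) and Alghunaim et al. (2026).

If $\ell\eta\ge2$, use identical objectives $\frac\ell2|\cdot|^2$, a consensual start and $d^t=\vartheta\tilde s^t$. This run does not converge to the minimizer, because $|1-\ell\vartheta|^2=1+\ell\theta_-(\ell\eta-2)\ge1$. All claims of Theorem 2 then hold, so we assume $\ell\eta<2$.

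### C.2 Rate Bound

Identical objectives $\frac m2|\cdot|^2$ with FO steps give $\varrho\ge1-m\theta_-$. If $\ell\theta_-\le8\delta$, then $m\theta_-\le64\gamma_\star$ and part (a) follows.

Otherwise $\delta<1/4$. Take $\lambda=1-\delta$ and $z_0=1-2\delta^2/(\ell\theta_-)\in(\lambda,1)$. Then $Q_\lambda(z_0)<\delta^2-2\lambda\delta^2<0<Q_\lambda(1)$. Hence also $\varrho\ge z_0$, and part (a) follows.

### C.3 Obstructions from the Gap at $-1$

Let $\lambda=\nu-1$.

**Case (i).** Here $\nu<1/2$. The product of the roots of $Q_\lambda$ is $\lambda^2+\ell\theta_-|\lambda|\ge(1-\nu)^2+2\nu>1$. So some root has modulus greater than one.

**Case (ii).** Here $\nu<1/10$, and by case (i) we may assume $\ell\theta_-<4\nu$. Put $a=\ell\theta_-+\nu^2\le4.1\nu$. Choose $z=e^{\mathrm i\omega}$ with $\omega\in(0,\pi)$ and $2\cos^2(\omega/2)=\nu^2/2+a|\lambda|$. In (19) we then have $d^t=\zeta\tilde s^t$, where $\zeta=(z-\lambda)^2/(\ell|\lambda|(z-1))$. Using $1/(z-1)=-\frac12-\frac{\mathrm i}2\cot(\omega/2)$,
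$$\ell\operatorname{Re}\zeta=a,\qquad\ell\operatorname{Im}\zeta=\cot(\omega/2)\,\frac{2\nu-\nu^2-a|\lambda|}{|\lambda|}.$$
Since $\cos^2(\omega/2)\le3a/4\le0.31$, we have $\cot^2(\omega/2)\le1.1a$. The numerator has modulus at most $3\nu$, so $(\ell\operatorname{Im}\zeta)^2\le13a\nu^2$. Hence
$$\operatorname{Re}\zeta\ge\theta_-,\qquad\frac{|\zeta|^2}{\operatorname{Re}\zeta}\le\theta_-+\frac{14\nu^2}\ell\le\eta.$$

Let $S$ be the modulus of the mixed tracker in (19), which is the same for both nodes and all times. Add a third real coordinate, also with curvature $\ell$. In this coordinate both nodes stay at a constant $y$, with tracker $\ell y$ and direction zero. Choose $y$ so that $S^2+\ell^2y^2=S^2\operatorname{Re}\zeta/\theta_-$. In $\mathbb R^3$ we then have
$$\langle d_i^t,\tilde s_i^t\rangle=S^2\operatorname{Re}\zeta=\theta_-|\tilde s_i^t|^2,\qquad|d_i^t|^2=|\zeta|^2S^2\le\theta_+^2|\tilde s_i^t|^2.$$
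Every direction is accepted, and the distance to the minimizer is a positive constant.

### C.4 Obstructions from the Gap at $1$

Let $\lambda=1-\delta$, $W=\lambda I+\delta J$ and $\alpha=1/n$. Take $f_1=\frac\ell2|\cdot|^2$ on $\mathbb C$ and $f_i=0$ for $i\ge2$. Assumption 1 holds if $n\le\kappa$. Node 1 multiplies its mixed tracker by $\vartheta_1$, and the other nodes multiply theirs by $\vartheta_2$.

We seek a solution with $x_1^t=z^t$ and $x_i^t=Xz^t$ for $i\ge2$, where $|z|>1$. With $p=z-1$, the mixed trackers have amplitudes
$$S_1=\frac{\ell(\lambda p+\alpha\delta z)}{p+\delta},\qquad S_2=\frac{\ell\alpha\delta z}{p+\delta}.$$
The model equations are
$$(p+\alpha\delta)X=\alpha\delta-\vartheta_2S_2,\qquad p+(1-\alpha)\delta=(1-\alpha)\delta X-\vartheta_1S_1.$$
Eliminating $X$ gives the cubic equation
$$G(p):=\vartheta_1(p+\alpha\delta)(\lambda p+\alpha\delta z)+\vartheta_2\alpha(1-\alpha)\delta^2z+p(p+\delta)^2/\ell=0.$$
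Any root with $|1+p|>1$ yields a divergent run.

**Case (iii).** Take $n=6$, $\vartheta_1=\vartheta$ and $\vartheta_2=\bar\vartheta$, and set $\vartheta_0=(\vartheta+5\bar\vartheta)/6$. Then $G(0)=\alpha\delta^2\vartheta_0\ne0$. The three roots $z_l=1+p_l$ satisfy
$$\sum_l\frac1{1-z_l}=\frac{G'(0)}{G(0)}=1+\frac{(1+\lambda)\vartheta/\delta+6/\ell}{\vartheta_0}.$$
For $\tau\ge2$,
$$\operatorname{Re}(\vartheta\bar\vartheta_0)=\tfrac16\theta_+^2+\tfrac56(2\theta_-^2-\theta_+^2)\le-\tfrac14\theta_+^2,\qquad\operatorname{Re}\vartheta_0=\theta_-.$$
Since $\ell\eta\ge\ell\xi\ge24\delta$, the sum has real part at most $1$. If every root satisfied $|z_l|\le1$, each term would have real part at least $1/2$, for a total of at least $3/2$. So some root has $|z_l|>1$.

**Case (iv).** Let $h=\sqrt{\tau^2-1}<\sqrt3$, $\vartheta_1=\theta_-$ and $\vartheta_2=\vartheta$. For a small universal $c'>0$, take $n=\lceil(c'h)^{-2}\rceil$ and $\varsigma=n^{-1/2}\in[c'h/2,c'h]$. Substituting $p=\delta\varsigma y$ gives
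$$\frac{G(p)}{\theta_-\delta^2\varsigma^2}=(y+\varsigma)(\lambda y+\varsigma z)+(1+\mathrm ih)(1-\varsigma^2)z+\frac\delta{\ell\theta_-\varsigma}\,y(1+\varsigma y)^2.$$
On $|y|\le2$, this differs from $y^2+1+\mathrm ih$ by $O(\varsigma+\delta+\delta/(\ell\theta_-\varsigma))$. The hypothesis $\ell\theta_-h^2\ge C'\delta$ and the bound $\ell\theta_-<2$ give $\delta\le4h/C'$ and $\delta/(\ell\theta_-\varsigma)\le2h/(c'C')$. Choose $c'$ small and then $C'$ large. The difference is then less than $h/4$, and $n\le C'/h^2\le\kappa$.

Let $y_0$ be the square root of $-1-\mathrm ih$ with positive real part. Then $1\le|y_0|\le\sqrt2$ and $\operatorname{Re}y_0\ge h/(2|y_0|)>h/3$. On the circle $|y-y_0|=h/4$ we have $|y|\le2$ and $|y^2-y_0^2|\ge h/4$. By Rouché's theorem there is a root inside this circle. It has $\operatorname{Re}y>0$, so $|z|>1$.

This proves Theorem 2. In cases (iii) and (iv) the unstable eigenvalue persists if the flat nodes receive a small positive curvature, so local strong convexity does not remove the obstruction. ∎

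### C.5 Proof of Corollary 1

The stated choice of $\theta_-$ satisfies the hypotheses of Theorem 1(b). Since $\ell\theta_-\le\delta\sqrt\kappa$, we have $\gamma_\star=m\theta_-$. Hence $1/(1-\varrho)\lesssim\kappa/(\ell\theta_-)$, which is the upper bound in (5).

Conversely, suppose $\varrho<1$. Theorem 2(a) gives
$$\frac{64}{1-\varrho}\ge\frac1{\gamma_\star}\ge\max\Big\{\frac\kappa{\ell\theta_-},\ \frac{\sqrt\kappa}\delta\Big\}.$$
None of the cases in Theorem 2(b) can hold. Excluding (i) and (ii) gives the terms $\kappa/\nu$ and $\kappa(\tau^2-1)/\nu^2$. Excluding (iii) and (iv) gives the term $\kappa(\tau^2-1)/\delta$, unless $\kappa(\tau^2-1)<C'$. In that remaining case the term is at most $C'\sqrt\kappa/\delta$, which is already accounted for. ∎
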